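\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\sc Proof:}}{\hfill$\Box$\medskip}
\def\d{\,{\rm d}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\UU{{\cal U}}
\def\RR{{\cal R}}
\def\uV{\underline V}
\def\wU{\widetilde U}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}

\title{A Minimax Spending Rule for General Utility with a Drawdown Constraint on Consumption in Semimartingale Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon consumption and investment for a general concave utility when consumption may not fall below a fraction $b$ of its past maximum. The market is any arbitrage-free semimartingale market with a constant interest rate $r$, and there is no terminal utility. Suppose that the discount rate $\rho$ equals $r$, or that $b=1$ and $\rho\ge r$. We determine exactly the worst constrained value compatible with a given lower bound on Merton's unconstrained value. One explicit rule guarantees this value in every such market: hold a fixed number of shares of an unconstrained fund and convert part of its payouts into annuities. The utility enters only through the number of shares. The condition on the rates is necessary for this optimality.

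For $\rho=r$ we obtain three further results. The constraint preserves at least the fraction $1-b^{1/(1-b)}\ge1-1/e$ of the utility surplus available above a constant consumption floor of finite utility, and this fraction is optimal. Its proportional cost in wealth is bounded over all markets if and only if the utility is unbounded above and has positive lower asymptotic elasticity. For CRRA utility and zero initial habit, the worst-case value has a closed form.
\bigskip

\noindent{\bf Mathematics Subject Classification.} 91G10; 93E20; 26D15.
\end{abstract}

\section{Introduction}

In Merton's problem \cite{Mer}, optimal consumption falls whenever the market does. Dybvig \cite{Dyb} excluded such declines by a ratchet constraint. Arun \cite{Arun} studied the weaker drawdown constraint, which keeps consumption above a fraction $b$ of its running maximum. For the ratchet, Riedel \cite{Rie} treated general utility in complete L\'evy markets, and Watson and Scott \cite{WS} and Jeon, Koo and Shin \cite{JKS} treated finite horizons. For the drawdown constraint, Angoshtari, Bayraktar and Young \cite{ABY} and Chen, Li, Yi and Yu \cite{CLYY} allowed bankruptcy, Jeon and Park \cite{JP} allowed general utility, and Jeon and Oh \cite{JO} considered a finite horizon. Guan, Gu, Zhang and Li \cite{GGZL}, whose work is our starting point, studied the finite-horizon variational inequality for general utility in the Black--Scholes market and described its three free boundaries.

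Each of these solutions belongs to one complete market, and a change of market requires a new analysis. The work of Ha, Jeon and Oh \cite{HJO} on a mean-reverting risk premium is a recent example. For incomplete semimartingale markets, Tanana \cite{Tan} established existence and duality, and described the optimizer in more detail when the market is complete. To our knowledge, two basic questions have not been answered at this level of generality. How much of Merton's value can the constraint destroy? Which strategy secures the remainder without knowledge of the model?

We answer both questions for general utility without terminal utility, provided that $\rho=r$, or $b=1$ and $\rho\ge r$. These are the cases in which an investor without risky assets would consume at a constant rate. The strategy divides wealth once between an annuity and a fund that follows an unconstrained plan. With annuity income $G_t$ and fund payout $f_t$, the investor consumes
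\[
\min\{G_t+f_t,\;G_t/b\}
\]
and buys more annuity with the rest. This rule need not be optimal in a given market. We prove that it is exactly optimal in the worst case, even against an investor who knows the market and trades optimally in it. The worst case is approached by one-stock Black--Scholes models whose drift is a bounded adapted process.

For $\rho=r$ this leads to sharp estimates of the cost of the constraint. In utility terms, at most the fraction $b^{1/(1-b)}$ of the surplus over the initial consumption floor is lost. In wealth terms, the cost is governed by $\liminf_{c\to\infty}cU'(c)/U(c)$, the lower counterpart of the asymptotic elasticity of Kramkov and Schachermayer \cite{KS}. Both guarantees extend to all rates, with an explicit factor, and to a nonnegative terminal utility. We do not claim that the constants remain sharp in those extensions.

Several ingredients have precedents. The division of wealth into a floor and a risky surplus goes back to \cite{Dyb}. The floor-leverage rule of Scott and Watson \cite{SW} buys additional floor out of the gains of the surplus. For a drawdown constraint on \emph{wealth}, pathwise transformations of unconstrained portfolios were used by Cherny and Ob\l\'oj \cite{CO} and by Kardaras, Ob\l\'oj and Platen \cite{KOP} to optimize long-run growth. Our proof combines the idea of a least favorable market \cite{HP,KLSX} with pathwise inequalities in the spirit of \cite{ABPST}. For $b=1$ and a positive power utility, our estimate in wealth terms reduces to the integral form of Copson's inequality (see \cite[Chapter IX]{HLP}).

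Section 2 sets up the model and the rule, and Section 3 states the results. Section 4 constructs unfavorable markets and reduces the worst case to a deterministic problem. Section 5 proves three pathwise inequalities for the rule. Section 6 completes the proofs.

\section{Model formulation}

Fix $0<T<\infty$, an interest rate $r\ge0$, a discount rate $\rho\ge0$ and $b\in(0,1]$. A \emph{market} consists of a filtered probability space $(\Omega,{\cal F},\mathbb F,\P)$ with the usual conditions and a finite-dimensional semimartingale $S$ of discounted prices. We assume that $S$ is a $\sigma$-martingale under some $\Q\sim\P$. Stochastic integrals with respect to $S$ that are bounded below are then $\Q$-supermartingales \cite{AS}.

We call a market \emph{Brownian} if it has one risky asset, whose price generates the filtration and satisfies
\[
\d S_t=S_t\big[(\mu_t-r)\d t+\sigma\d W_t\big].
\]
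Here $W$ is a Brownian motion, $\sigma>0$ is constant, and $\mu$ is bounded and progressively measurable.

Put $a_r(t)=\int_t^Te^{-r(u-t)}\d u$. This is the price of an annuity paying at rate one until $T$, which the bank account replicates. We measure initial wealth in units of $a_r(0)$. Thus a progressively measurable $C\ge0$ is \emph{affordable with wealth $x$} if, for some predictable $S$-integrable $\theta$,
\begin{equation}\label{X}
e^{-rt}X_t:=a_r(0)x+\int_0^t\theta_u\d S_u-\int_0^te^{-ru}C_u\d u\ge0,\qquad 0\le t\le T.
\end{equation}
Given an initial habit $h\ge0$, it is \emph{admissible for $(x,h)$} if in addition
\begin{equation}\label{DD}
C_t\ge b\max\Big\{h,\ \sup_{u\le t}C_u\Big\},\qquad 0\le t<T.
\end{equation}

Throughout, the utility satisfies
\begin{equation}\label{U}
U\in C^1(0,\infty)\text{ is concave},\qquad U'>0,\qquad U'(\infty)=0.
\end{equation}
We set $U(0)=U(0+)\ge-\infty$. The conjugate $\wU(y)=\sup_{c>0}(U(c)-cy)$ is finite, continuous and nonincreasing on $(0,\infty)$. Define
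\[
\UU(C)=\frac1{a_\rho(0)}\int_0^Te^{-\rho t}U(C_t)\d t,\qquad J(C)=\E[\UU(C)],
\]
with $J(C)=-\infty$ if $\E[\UU(C)^-]=\infty$. The constrained value and the Merton value are
\[
V(x,h)=\sup_{C\text{ admissible for }(x,h)}J(C),\qquad V^0(x)=\sup_{C\text{ affordable with }x}J(C).
\]
For $x\ge bh$, the constant plan gives $V(x,h)\ge U(x)$.

We mostly work in the clock $s=\int_0^t{\rm d}u/a_r(u)$, which maps $[0,T)$ onto $[0,\infty)$. A dot denotes differentiation in $s$, and integrals without limits are over $s\in[0,\infty)$. Since $e^{-s}\d s=e^{-rt}\d t/a_r(0)$, we have
\[
\UU(C)=\int e^{-s}\omega_sU(C_s)\d s,\qquad \omega_s:=\frac{a_r(0)}{a_\rho(0)}e^{-(\rho-r)t(s)}.
\]
The weight $\omega$ is bounded and bounded away from zero, and $\int e^{-s}\omega\d s=1$. It is nonincreasing if $\rho\ge r$ and equals one if $\rho=r$.

For $\al\ge0$ and a locally integrable path $f\ge0$, define the \emph{spending rule} $C=\RR(\al,f)$ by
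\begin{equation}\label{rule}
\dot G=(f-\nu G)^+,\quad G_0=\al,\qquad C=\min\{G+f,\;G/b\},\qquad \nu:=\frac{1-b}b.
\end{equation}
The equation is Lipschitz in $G$, so it has a unique solution, which is adapted when $f$ is progressively measurable. The map $\RR$ is positively homogeneous. By comparison for scalar equations, it is nondecreasing in $(\al,f)$. Directly from \eqref{rule},
\begin{equation}\label{R1}
G\le C\le G/b,\qquad C+\dot G=G+f,\qquad \dot G>0\ \Longrightarrow\ C=G/b.
\end{equation}
Integrating the middle identity gives
\begin{equation}\label{R2}
\int_0^se^{-u}C_u\d u+e^{-s}G_s=\al+\int_0^se^{-u}f_u\d u.
\end{equation}

\section{Main results}

Let $x,z>0$, $0\le bh\le x$ and $-\infty<w<U(\infty)$. The worst-case value is
\[
\uV(x,h;z,w):=\inf\big\{V(x,h)\ \big|\ \text{the market satisfies }V^0(z)>w\big\}.
\]
The choice $z=x$ compares two investors who differ only in the constraint.

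Let ${\cal E}$ be the set of pairs $(\eta,f)$ of measurable functions from $[0,\infty)$ into compact subsets of $(0,\infty)$ such that $\eta$ is Lipschitz and nonincreasing. For $k,\la,\al\ge0$, consider the deterministic problem
\begin{equation}\label{Psi}
\Psi_{k,\la}(\al):=\inf_{(\eta,f)\in{\cal E}}\Big\{\al\eta(0)+\int e^{-s}\Big[\omega\,\wU\Big(\frac{\eta-b\dot\eta}\omega\Big)+k\eta f-\la\omega U(f)\Big]\d s\Big\}.
\end{equation}

\begin{theorem}[Minimax theorem]\label{T1}
Assume that
\begin{equation}\label{H}
\rho=r,\qquad\text{or}\qquad b=1\text{ and }\rho\ge r.
\end{equation}
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{minimax}
\uV(x,h;z,w)=\max\big\{\la w+\Psi_{k,\la}(x-kz)\ \big|\ \la\ge0,\ 0\le kz\le x-bh\big\}.
\end{equation}
The infimum defining $\uV$ is unchanged if only Brownian markets are allowed.
\item[(ii)] Let $(k,\la)$ attain the maximum. In every market, and for every $D$ affordable with wealth $z$ such that $J(D)\ge w$, the plan $C=\RR(x-kz,kD)$ is admissible for $(x,h)$ and
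\[
J(C)\ge\uV(x,h;z,w).
\]
\end{enumerate}
Conversely, suppose that \eqref{H} fails. Then for $h=0$, $z=x$ and a suitable $w$, no $k\in[0,1]$ has the property in (ii).
\end{theorem}

In economic terms, $D$ is the payout of a fund with price $z$, and the investor buys $k$ shares and never trades them. Her consumption depends only on the payouts she has received. In the worst case, neither knowledge of the model nor dynamic trading improves on this.

The next three theorems quantify the cost of the constraint. Let $V^{\rm fl}(x,h)$ be the supremum of $J(C)$ over plans affordable with wealth $x$ that respect only the constant floor $C\ge bh$. In particular, $V^{\rm fl}(x,0)=V^0(x)$. Put $\beta=b^{1/(1-b)}$, with $\beta=1/e$ for $b=1$. Then $\beta\le1/e$.

\begin{theorem}[Cost in utility]\label{T2}
Let $\rho=r$, $x>bh$ and $U(bh)>-\infty$. In every market,
\begin{equation}\label{util}
(1-\beta)\big[V^{\rm fl}(x,h)-U(bh)\big]\le V(x,h)-U(bh)\le V^{\rm fl}(x,h)-U(bh).
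\end{equation}
For each $b$, no constant larger than $1-\beta$ works for all $U$ and $x$, even for $h=0$ and Brownian markets.
\end{theorem}

To measure the cost in wealth, define
\[
K^*(z):=\inf\{K>0\mid V(Kz,0)\ge V^0(z)\text{ in every market}\},\qquad\inf\emptyset=\infty.
\]
If $U(\infty)=\infty$, let $\underline p$ and $\overline p$ be the lower and upper limits of $cU'(c)/U(c)$ as $c\to\infty$. They lie in $[0,1]$. If $U(\infty)<\infty$, set $\underline p=\overline p=0$.

\begin{theorem}[Cost in wealth]\label{T3}
Let $\rho=r$ and $z>0$.
\begin{enumerate}
\item[(i)] If $h>0$ and $p\in(0,1]$ satisfy
\begin{equation}\label{el}
cU'(c)\ge p\big(U(c)-U(h)\big),\qquad c\ge h,
\end{equation}
then $V\big(bh+(1-b+b/p)z,\,h\big)\ge V^0(z)$ in every market.
\item[(ii)] We have $K^*(z)<\infty$ if and only if $\underline p>0$. In that case,
\[
K^*(z)\ge1-b+\frac b{\overline p},\qquad \limsup_{z\to\infty}K^*(z)\le1-b+\frac b{\underline p}.
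\]
For $U(c)=c^p$ with $0<p<1$, we have $K^*(z)=1-b+b/p$ for every $z$.
\end{enumerate}
\end{theorem}

For instance, when $\rho=r$, ratcheting costs an investor with constant relative risk aversion $\gamma<1$ at most the fraction $\gamma$ of her wealth. For $\gamma\ge1$ no fraction below one suffices, but there is a sharp bound in terms of the Merton value.

\begin{theorem}[CRRA utility]\label{T4}
Let $\rho=r$, $\gamma>0$, $p=1-\gamma$ and $U(c)=(c^p-1)/p$, read as $\ln c$ for $p=0$. Let $R_0=U^{-1}(V^0(1))$ and $R_b=U^{-1}(V(1,0))$ be the certainty equivalents of unit wealth. In every market with $R_0<\infty$,
\[
R_b\ge\varphi(R_0),\qquad\text{where}\quad \varphi(R):=\frac R{1+b\gamma\,m(R)},\quad m(R):=\frac{1-R^{-p/\gamma}}p,
\]
and $m(R)=\ln R$ for $p=0$. For each $R>1$ there is a sequence of Brownian markets along which $(R_0,R_b)\to(R,\varphi(R))$.
\end{theorem}

For arbitrary rates, put $\kappa=\sup_{t<T}a_r(t)/a_\rho(t)$. Then $1\le\kappa\le e^{(\rho-r)^+T}$, so $\kappa=1$ whenever $\rho\le r$.

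\begin{theorem}[Arbitrary rates]\label{T5}
Let $\rho,r\ge0$ and $z>0$. In every market,
\begin{align*}
V(bh+\kappa z,h)-U(bh)&\ge(1-\beta)\big[V^{\rm fl}(bh+z,h)-U(bh)\big]&&\text{if }U(bh)>-\infty,\\
V\big(bh+\kappa(1-b+b/p)z,\,h\big)&\ge V^0(z)&&\text{if $h,p$ are as in \eqref{el}.}
\end{align*}
Both inequalities persist if a term $\E[U_T(X_T)]$, with $U_T$ nonnegative and nondecreasing, is added to every objective. Without that term, $K^*(z)<\infty$ if and only if $\underline p>0$.
\end{theorem}

These theorems are proved in Section 6. We verify here that the rule is admissible.

\begin{proposition}\label{adm}
Let $\al\ge bh$ and $k\ge0$. If $D$ is affordable with wealth $z$, then $C=\RR(\al,kD)$ is admissible for $(\al+kz,h)$.
\end{proposition}
\begin{proof}
If $\theta$ finances $D$ in \eqref{X}, then $k\theta$ finances $C$ by \eqref{R2}. Since $G$ is nondecreasing, \eqref{R1} gives $C_s\ge G_s\ge G_u\ge bC_u$ for $u\le s$. Also $C_s\ge\al\ge bh$.
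\end{proof}

\section{Reduction to a deterministic problem}

In this section $\rho$ and $r$ are arbitrary, and $x,h,z,w$ are fixed. A \emph{scenario} is a triple $(y,\eta,f)$ with $(\eta,f)\in{\cal E}$ and $y\ge\eta(0)$. We attach to it three numbers:
\begin{align*}
B&=yx-(y-\eta(0))bh+\int e^{-s}\omega\,\wU\Big(\frac{\eta-b\dot\eta}\omega\Big)\d s,\\
\Pi&=\int e^{-s}\eta f\d s-yz,\qquad\qquad \Upsilon=w-\UU(f).
\end{align*}

A scenario describes a market with a crash that is very unlikely but expensive to insure. The risk-neutral probability of no crash before time $s$ is $\eta(s)/y$. An unconstrained investor pays a price proportional to $\eta$ for consumption before the crash. A constrained investor must also insure her floor, which raises this price to $\eta-b\dot\eta$. The following lemma makes this precise.

\begin{lemma}\label{real}
Take finitely many scenarios $(y_i,\eta_i,f_i)$ and weights $\pi_i>0$ of sum one such that $\sum\pi_i\Pi_i<0$ and $\sum\pi_i\Upsilon_i<0$. For every $\ep>0$ there is a Brownian market in which
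\[
V^0(z)>w,\qquad V(x,h)\le\sum\pi_iB_i+\ep.
\]
\end{lemma}
\begin{proof}
By dominated convergence, replacing $\eta_i(s)$ by $\eta_i(s\wedge n)$ changes $B_i$ and $\Pi_i$ arbitrarily little for large $n$. We may therefore assume that each $\eta_i$ is eventually constant. Put $\bar y=\sum\pi_iy_i$.

Let $W^\Q$ be a Brownian motion under $\Q$, with its augmented filtration, and let $S_t=\exp(\sigma W^\Q_t-\sigma^2t/2)$. For every $\P\sim\Q$, a plan affordable with wealth $x$ satisfies
\begin{equation}\label{budget}
\E^\Q\int e^{-s}C_s\d s\le x.
\end{equation}
Conversely, a bounded plan satisfying \eqref{budget} is affordable, by martingale representation.

{\bf Step 1: the crash events.} Fix $\Delta>0$ and let $t_j$ be the calendar time corresponding to $s=j\Delta$. Apply the Gaussian distribution function to the normalized increments of $W^\Q$ over $[t_{j-1},t_j]$. This gives independent uniform variables $N_1,N_2,\dots$ under $\Q$. Choose disjoint intervals $I_i\subset[0,1]$ of lengths $\pi_i\eta_i(\Delta)/\bar y$, and set
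\[
A^i_1=\{N_1\in I_i\},\qquad A^i_{j+1}=A^i_j\cap\Big\{N_{j+1}\le\frac{\eta_i((j+1)\Delta)}{\eta_i(j\Delta)}\Big\}.
\]
For large $j$, the event $A^i_j$ equals a fixed event $A^i$. Let $\P^i=\Q(\,\cdot\mid A^i)$ and $\P^*=\sum\pi_i\P^i$, with expectations $\E^i$ and $\E^*$. By independence, every ${\cal F}_{t_j}$-measurable $\xi\ge0$ satisfies
\begin{equation}\label{ind}
\bar y\,\E^\Q\big[\xi1_{A^i_l}\big]=\pi_i\eta_i(l\Delta)\,\E^i[\xi],\qquad l\ge j\ge1.
\end{equation}

{\bf Step 2: the constrained investor.} Let $C$ be admissible for $(x,h)$ and put $\xi_j=\int_{(j-1)\Delta}^{j\Delta}e^{-s}C_s\d s$. The constraint \eqref{DD} gives
\[
\int e^{-s}C_s\d s\ge bh,\qquad \int_{j\Delta}^\infty e^{-s}C_s\d s\ge\frac{b\,\xi_j}{e^\Delta-1}.
\]
Use the first inequality outside $\bigcup_iA^i_1$ and the second on $A^i_j\setminus A^i_{j+1}$. We obtain
\[
\int e^{-s}C_s\d s\ge bh\Big(1-\sum_i1_{A^i_1}\Big)+\sum_i\sum_{j\ge1}\Big(1_{A^i_j}+\frac b{e^\Delta-1}1_{A^i_j\setminus A^i_{j+1}}\Big)\xi_j.
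\]
By \eqref{budget}, \eqref{ind} and $\eta_i(\Delta)\le\eta_i(0)$, it follows that
\[
\sum_i\pi_i\,\E^i\int e^{-s}q_iC\d s\le\sum_i\pi_i\big[y_ix-(y_i-\eta_i(0))bh\big],
\]
where
\[
q_i(s)=\eta_i(j\Delta)+b\,\frac{\eta_i(j\Delta)-\eta_i((j+1)\Delta)}{e^\Delta-1},\qquad (j-1)\Delta<s\le j\Delta.
\]
As $\Delta\to0$, the functions $q_i$ stay in a compact subset of $(0,\infty)$. They converge to $\eta_i-b\dot\eta_i$ at every point where $\eta_i$ is differentiable. Since $\omega U(C)\le\omega\wU(q_i/\omega)+q_iC$, for small $\Delta$ we have
\begin{equation}\label{up}
\E^*[\UU(C)]\le\sum\pi_iB_i+\ep/2\qquad\text{for all admissible }C.
\end{equation}

{\bf Step 3: the fund.} Choose $0<\delta<-\sum\pi_i\Pi_i/\bar y$. Put $D=\delta$ on $[0,\Delta]$ and
\[
D_s=\delta+\sum_if_i(s)1_{A^i_j},\qquad j\Delta<s\le(j+1)\Delta,\quad j\ge1.
\]
As $\Delta\to0$,
\[
\E^\Q\int e^{-s}D\d s\to\delta+z+\frac{\sum\pi_i\Pi_i}{\bar y}<z,\qquad \liminf\E^*[\UU(D)]\ge\sum\pi_i\UU(f_i)>w.
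\]
Fix $\Delta$ so small that \eqref{up} holds, $D$ is affordable with wealth $z$, and $\E^*[\UU(D)]>w$.

{\bf Step 4: an equivalent measure with bounded drift.} The density $Z={\rm d}\P^*/{\rm d}\Q$ is a positive linear combination of indicators of boxes in finitely many Brownian increments. Enlarge the boxes slightly, mollify their indicators and add $1/n$. This produces smooth functions $\zeta_n$ of these increments, each with bounded gradient, such that
\[
Z+1/n\le\zeta_n\le M,\qquad \E^\Q[\zeta_n]\to1,
\]
with $M$ independent of $n$. Let $\P_n$ have density $\zeta_n/\E^\Q[\zeta_n]$. Its density process is bounded away from zero and, by Clark's formula, has a bounded stochastic integrand. By Girsanov's theorem the market is Brownian under $\P_n$.

Since $\UU(D)$ is bounded and $\zeta_n\to Z$ in $L^1(\Q)$, we have $V^0(z)>w$ under $\P_n$ for large $n$. For admissible $C$ and any $\iota>0$, the inequality $U(c)\le\wU(\iota)+\iota c$ and \eqref{budget} give
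\[
\E^\Q[(\zeta_n-Z)\UU(C)]\le(\E^\Q[\zeta_n]-1)\wU(\iota)+\iota Mx\sup\omega.
\]
Choose $\iota$ small and then $n$ large. Together with \eqref{up}, this proves the bound on $V(x,h)$.
\end{proof}

Let $\uV^{\rm B}$ be the infimum defining $\uV$, restricted to Brownian markets.

\begin{proposition}\label{mult}
There are $k,\la\ge0$ with $kz\le x-bh$ such that
\[
\uV^{\rm B}\le\la w+\Psi_{k,\la}(x-kz).
\]
\end{proposition}
\begin{proof}
Let ${\cal K}\subset\mathbb R^3$ be the convex hull of the points $(B,\Pi,\Upsilon)$ of all scenarios. It contains a point with $\Pi<0$ and $\Upsilon<0$: take $\eta=1$, a constant $f$ with $U(f)>w$, and a large $y$. Let $v$ be the infimum of $B$ over such points of ${\cal K}$. Lemma \ref{real} gives $v\ge\uV^{\rm B}\ge U(x)$, so $v$ is finite.

Separate ${\cal K}$ from the open convex set $\{B<v,\ \Pi<0,\ \Upsilon<0\}$. We obtain a nonzero vector $(\la_0,k,\la)\ge0$ with $\la_0B+k\Pi+\la\Upsilon\ge\la_0v$ on ${\cal K}$. The point found above excludes $\la_0=0$, so we may take $\la_0=1$. Thus every scenario satisfies
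\[
y(x-kz-bh)+bh\,\eta(0)+\la w+\int e^{-s}\Big[\omega\,\wU\Big(\frac{\eta-b\dot\eta}\omega\Big)+k\eta f-\la\omega U(f)\Big]\d s\ge v.
\]
Letting $y\to\infty$ gives $kz\le x-bh$. Taking $y=\eta(0)$ and minimizing over ${\cal E}$ gives $\la w+\Psi_{k,\la}(x-kz)\ge v$.
\end{proof}

\section{The pathwise inequalities for the spending rule}

This section is deterministic.

\subsection{The rule dominates the deterministic value}

Only nonincreasing $\eta$ occur in \eqref{Psi}. The central fact is that its value nevertheless bounds the performance of the rule along payout paths that rise and fall arbitrarily.

\begin{lemma}\label{path}
Assume \eqref{H}. Let $\al,k,\la\ge0$ with $\al+k>0$, and let $f\ge0$ satisfy $\int e^{-s}(f+|U(f)|)\d s<\infty$. Then
\[
\UU\big(\RR(\al,kf)\big)\ge\Psi_{k,\la}(\al)+\la\,\UU(f).
\]
\end{lemma}
\begin{proof}
Write $\Psi=\Psi_{k,\la}$ and $C=\RR(\al,kf)$, with annuity income $G$. We may assume that $\Psi(\al)>-\infty$.

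{\bf Case 1: $\rho=r$.} Here $\omega=1$. Let $L(g;\eta,f)$ be the expression in braces in \eqref{Psi} with $\al$ replaced by $g$. As an infimum of increasing affine functions, $\Psi$ is concave, nondecreasing and upper semicontinuous. Hence it is finite and locally absolutely continuous on $[\al,\infty)$.

For $g\ge\al$ and a number $\phi>0$, the constant pair $(U'(g+k\phi),\phi)\in{\cal E}$ gives
\begin{equation}\label{B1}
\Psi(g)\le U(g+k\phi)-\la U(\phi).
\end{equation}
If $U(0)$ is finite, this extends to $\phi=0$ by continuity.

We claim that if $\Psi$ is differentiable at $g>\al$ and $k\phi>\nu g$, then
\begin{equation}\label{B2}
\Psi(g)\le U(g/b)-\la U(\phi)+\Psi'(g)(k\phi-\nu g).
\end{equation}
Put $y=\Psi'(g)$ and $q=U'(g/b)$. If $y\ge q$, concavity gives $U(g+k\phi)\le U(g/b)+y(k\phi-\nu g)$, so \eqref{B2} follows from \eqref{B1}.

Suppose that $y<q$. Choose $(\eta_n,f_n)\in{\cal E}$ with $L(g;\eta_n,f_n)\to\Psi(g)$. The affine functions $L(\cdot\,;\eta_n,f_n)$ dominate $\Psi$ and have slopes $y_n=\eta_n(0)$. Evaluating them on both sides of $g$ shows that $y_n\to y$. For $\ep>0$ and large $n$, define a new pair by
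\[
(\widehat\eta,\widehat f\,)(s)=
\begin{cases}
\big(q-(q-y_n)e^{(s-\ep)/b},\ \phi\big),&s<\ep,\\
(\eta_n,f_n)(s-\ep),&s\ge\ep.
\end{cases}
\]
It belongs to ${\cal E}$ because $y_n<q$. On $(0,\ep)$ it satisfies $\widehat\eta-b\dot{\widehat\eta}=q$. Hence
\[
\Psi(g)\le g\widehat\eta(0)+\int_0^\ep e^{-s}\big[\wU(q)+k\widehat\eta\phi-\la U(\phi)\big]\d s+e^{-\ep}\big[L(g;\eta_n,f_n)-gy_n\big].
\]
Let $n\to\infty$. The resulting inequality is an equality at $\ep=0$, and differentiating there gives
\[
0\le\frac gb(q-y)+\wU(q)+ky\phi-\la U(\phi)-\Psi(g)+gy.
\]
Since $\wU(q)+qg/b=U(g/b)$, this is \eqref{B2}.

The function $G$ is nondecreasing and locally absolutely continuous, so $\Psi(G)$ is locally absolutely continuous. The set consisting of $\al$ and the points where $\Psi$ is not differentiable is countable, and $\dot G=0$ almost everywhere on its preimage. The chain rule therefore holds almost everywhere, with $\Psi'(G)\dot G$ read as zero where $\dot G=0$. Use \eqref{B1} where $\dot G=0$ and \eqref{B2} where $\dot G>0$. In view of \eqref{R1}, this gives
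\[
e^{-s}\big[U(C_s)-\la U(f_s)\big]\ge-\frac{\rm d}{{\rm d}s}\big(e^{-s}\Psi(G_s)\big)\qquad\text{a.e.}
\]
By \eqref{R2}, $e^{-s}G_s$ is bounded. By \eqref{B1} and $U'(\infty)=0$, we have $\Psi(g)^+/g\to0$ as $g\to\infty$. Thus $\limsup_{s\to\infty}e^{-s}\Psi(G_s)\le0$, and integration proves the lemma in this case.

{\bf Case 2: $b=1$ and $\rho\ge r$.} Now $C_s=\al+k\int_0^sf_u\d u$ is nondecreasing and $\omega$ is nonincreasing. For $\ep>0$ put
\[
q=\omega\big(U'(C+\ep)+\ep\big),\qquad \eta(s)=\int_s^\infty e^{s-u}q_u\d u.
\]
Both functions are nonincreasing, bounded and bounded away from zero, and $\eta-\dot\eta=q$. Insert the pair $(\eta,(f\wedge n)\vee n^{-1})$ in \eqref{Psi} and let $n\to\infty$ by dominated convergence. Fubini's theorem gives $\al\eta(0)+k\int e^{-s}\eta f\d s=\int e^{-s}qC\d s$. Therefore
\[
\Psi(\al)+\la\UU(f)\le\int e^{-s}\big[\omega\wU(q/\omega)+qC\big]\d s\le\int e^{-s}\omega\big[U(C+\ep)+\ep C\big]\d s.
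\]
The last step uses that $\wU$ is nonincreasing. Let $\ep\downarrow0$ and apply monotone convergence.
\end{proof}

\subsection{Two explicit estimates}

\begin{lemma}\label{cap}
Let $f\ge0$ be locally integrable, $C=\RR(0,f)$ and $\ell>0$. Then
\[
\int e^{-s}(C\wedge\ell)\d s\ge(1-\beta)\int e^{-s}(f\wedge\ell)\d s,
\]
with equality for $f\equiv\ell$.
\end{lemma}
\begin{proof}
By homogeneity and monotonicity, we may assume that $\ell=1$ and $f\le1$. Let $\tau$ be the first time at which $G=b$. Before $\tau$ we have $C\le1$. If $\tau=\infty$, the two integrals are equal by \eqref{R2}.

Otherwise put $I_1=\int_0^\tau e^{-s}f\d s$ and $I_2=\int_\tau^\infty e^{-s}f\d s\le e^{-\tau}$. By \eqref{R2}, $\int_0^\tau e^{-s}C\d s=I_1-be^{-\tau}$. After $\tau$ we have $C\wedge1\ge(b+f)\wedge1\ge b+(1-b)f$. Hence
\[
\int e^{-s}(C\wedge1)\d s\ge I_1+I_2-bI_2.
\]
Before $\tau$ we have $\nu G<1$ and $\dot G\le f(1-\nu G)$, so
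\[
\int_0^\tau f\d s\ge\int_0^b\frac{{\rm d}g}{1-\nu g}=:\Lambda,\qquad\text{and}\qquad be^{-\Lambda}=\beta.
\]
As $0\le f\le1$ and $e^{-s}$ decreases,
\[
I_1\ge\int_{\tau-\Lambda}^\tau e^{-s}\d s\ge(e^\Lambda-1)I_2.
\]
Thus $bI_2\le\beta(I_1+I_2)$, which proves the inequality. For $f\equiv1$ we have $\tau=\Lambda$, and every step is an equality.
\end{proof}

\begin{lemma}\label{hardy}
Let $h>0$, let $f\ge0$ satisfy $\int e^{-s}f\d s<\infty$, and put $C=\RR(bh,f)$. Then
\[
\int e^{-s}U'(C)f\d s\le\int e^{-s}\big[(1-b)CU'(C)+b\big(U(C)-U(h)\big)\big]\d s.
\]
\end{lemma}
\begin{proof}
All integrals are finite, because $bh\le G\le C$ and $\int e^{-s}C\d s<\infty$. By \eqref{R1},
\[
U'(C)f=U'(C)(C-G)+b\,\frac{\rm d}{{\rm d}s}U(G/b).
\]
Since $e^{-s}G_s$ is bounded and $U'(\infty)=0$, we have $e^{-s}U(G_s/b)\to0$. Integration by parts gives
\[
\int e^{-s}U'(C)f\d s=\int e^{-s}\big[U'(C)(C-G)+bU(G/b)-bU(h)\big]\d s.
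\]
It remains to use the concavity inequality $bU(G/b)\le bU(C)+U'(C)(G-bC)$.
\end{proof}

\section{The solution to the original problem}

\subsection{Proof of Theorem \ref{T1}}

Let $(k,\la)$ satisfy the constraints in \eqref{minimax}, and let $D$ be affordable with wealth $z$, with $J(D)\ge w$. Almost every path of $D$ satisfies the hypothesis of Lemma \ref{path}. By that lemma and Proposition \ref{adm}, the plan $C=\RR(x-kz,kD)$ is admissible for $(x,h)$ and
\begin{equation}\label{low}
J(C)\ge\la w+\Psi_{k,\la}(x-kz).
\end{equation}
Such a $D$ exists in every market with $V^0(z)>w$. Hence
\[
\la w+\Psi_{k,\la}(x-kz)\le\uV\le\uV^{\rm B}.
\]
For the pair given by Proposition \ref{mult}, both inequalities are equalities. This proves (i), and (ii) follows from \eqref{low}.

Suppose that \eqref{H} fails. Then $\omega$ is not constant, and it is increasing if $b=1$. For small $\delta>0$, the deterministic plan $c=x+\delta(\omega-1)$ is admissible for $(x,0)$ in every market. Since $\int e^{-s}\omega(\omega-1)\d s>0$, we can fix $\delta$ with $\UU(c)>U(x)$. Thus $\uV(x,0;x,w)\ge\UU(c)$ for every $w$.

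Now take $D\equiv\ep<x$ and $w=U(\ep)$. For every $k\in[0,1]$ we have $\RR(x-kx,kD)_s\le x+\ep(1+s)$. The utility of this upper bound tends to $U(x)$ as $\ep\to0$, so it is less than $\UU(c)$ for small $\ep$. This proves the converse. \hfill$\Box$

\medskip
We record a consequence for later use. Assume \eqref{H}, and let $f$ be a deterministic path that is bounded and bounded away from zero. Apply Lemma \ref{path} with a maximizer in \eqref{minimax} for $h=0$ and $w=\UU(f)$. Since $k\le x/z$ and $\RR$ is monotone,
\begin{equation}\label{test}
\uV\big(x,0;z,\UU(f)\big)\le\UU\big(\RR(x,xf/z)\big).
\end{equation}

\subsection{Proof of Theorem \ref{T2}}

The second inequality in \eqref{util} holds because \eqref{DD} implies $C\ge bh$. For the first, let $C'\ge bh$ be financed from wealth $x$ by $\theta$. The supermartingale property under $\Q$ gives
\[
a_r(0)x+\int_0^t\theta_u\d S_u\ge\int_0^te^{-ru}C'_u\d u+bh\int_t^Te^{-ru}\d u.
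\]
Hence $D=C'-bh$ is affordable with wealth $x-bh$. By Proposition \ref{adm}, $\RR(0,D)$ is admissible for $(x-bh,0)$. It follows that $C=bh+\RR(0,D)$ is admissible for $(x,h)$.

Let $\chi$ be the measure on $(0,\infty)$ with $\chi((\ell,\infty))=U'(bh+\ell)$. Then
\[
U(bh+c)-U(bh)=\int_{(0,\infty)}(c\wedge\ell)\,\chi({\rm d}\ell).
\]
Integrating Lemma \ref{cap} against $\chi$ gives, pathwise,
\[
\UU(C)-U(bh)\ge(1-\beta)\big[\UU(C')-U(bh)\big].
\]
Taking expectations and the supremum over $C'$ proves \eqref{util}.

For sharpness, choose $U$ satisfying \eqref{U} with $U(0)=0$ and $|U(c)-c\wedge1|\le\ep$ for all $c$. By \eqref{test} with $f\equiv1$ and the equality case of Lemma \ref{cap},
\[
\limsup_{x\to0}\uV(x,0;x,U(1))\le\lim_{x\to0}\int e^{-s}\big(\RR(x,1)\wedge1\big)\d s+\ep=1-\beta+\ep.
\]
By Theorem \ref{T1}, for small $x$ there is a Brownian market with $V^0(x)>1-\ep$ and $V(x,0)<1-\beta+2\ep$. \hfill$\Box$

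\subsection{Proof of Theorem \ref{T3}}

{\bf Sufficiency.} Put $K=1-b+b/p$. Let $D$ be affordable with wealth $z$, and let $C=\RR(bh,KD)$. This plan is admissible for $(bh+Kz,h)$. The inequality in \eqref{el} is automatic for $c<h$, so Lemma \ref{hardy} gives
\[
K\int e^{-s}U'(C)D\d s\le K\int e^{-s}U'(C)C\d s.
\]
Since $U(D)\le U(C)+U'(C)(D-C)$, we obtain $\UU(D)\le\UU(C)$ pathwise. This proves (i).

If $0<p<\underline p$, then \eqref{el} holds for some large $h$ with $U(h)\ge0$. As $V(x,0)\ge V(x,h)$, it follows that
\[
K^*(z)\le1-b+b/p+bh/z.
\]
This gives the finiteness of $K^*(z)$ and the bound on its upper limit. For $U(c)=c^p$, condition \eqref{el} holds for every $h>0$, so $K^*(z)\le1-b+b/p$.

{\bf Necessity.} Suppose that $V(Kz,0)\ge V^0(z)$ in every market. Then $\uV(Kz,0;z,w)\ge w$ for every $w<U(\infty)$. By \eqref{test},
\begin{equation}\label{nec}
\UU(f)\le\UU\big(\RR(Kz,Kf)\big)
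\end{equation}
for every path $f$ that is bounded and bounded away from zero.

Put $m=2K/b$ and $c_s=(Kz/b)e^{ms}$. Fix $\tau>0$, and let $f_s=2c_{s\wedge\tau}$ and $C=\RR(Kz,Kf)$. Since $C\le G/b$ and $\dot G\le Kf$,
\[
C_s\le c_s\quad(s\le\tau),\qquad C_s\le c_\tau\big(1+m(s-\tau)\big)\quad(s>\tau).
\]
By concavity,
\begin{align*}
U(f_s)-U(C_s)&\ge c_sU'(2c_s)=\frac1{2m}\frac{\rm d}{{\rm d}s}U(2c_s),&&s\le\tau,\\
U(f_s)-U(C_s)&\ge-m(s-\tau)c_\tau U'(c_\tau),&&s>\tau.
\end{align*}
Insert these bounds in \eqref{nec} and use $e^{-s}\ge e^{-\tau}$ on $[0,\tau]$. Since $\tau$ is arbitrary, we obtain
\[
U(2c)-U(2c_0)\le2m^2\,cU'(c),\qquad c\ge c_0.
\]
In particular $cU'(c)$ is bounded away from zero for large $c$, so $U(\infty)=\infty$. Dividing by $U(c)$ gives $\underline p\ge1/(2m^2)>0$.

Finally, take any $0<m<1/\overline p$. Put $c_s=(Kz/b)e^{ms}$ and $f=(1-b+bm)c/K$. Then $\RR(Kz,Kf)=c$, with $G=bc$. Moreover $\UU(c)<\infty$, because $U$ grows more slowly than every power with exponent greater than $\overline p$. Apply \eqref{nec} to $f\wedge n$, use the monotonicity of $\RR$, and let $n\to\infty$. This gives $\UU(f)\le\UU(c)$, which forces $K\ge1-b+bm$. Letting $m\uparrow1/\overline p$ proves the lower bound, and with it the formula for $U(c)=c^p$. \hfill$\Box$

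\subsection{Proof of Theorem \ref{T4}}

For $R>1$ write $m=m(R)$, so that $m>0$ and $pm<1$. Set
\[
z=\frac1{1-pm},\qquad k=1-b+bm,\qquad x=b+kz=(1+b\gamma m)z.
\]
A direct computation gives
\[
u^*:=\int e^{-s}U(e^{ms})\d s=mz=U(zR),\qquad ku^*+bm=(1+b\gamma m)u^*.
\]
By homogeneity, $V^0(z)=U(zR_0)$ and $V(x,0)=U(xR_b)$.

Both certainty equivalents are at least one, so the bound is clear if $R_0=1$. Otherwise let $1<R<R_0$, and choose $D$ affordable with wealth $z$ such that $J(D)\ge u^*$. The plan $C=\RR(b,kD)$ is admissible for $(x,0)$. Use concavity, Lemma \ref{hardy} with $h=1$, and the identity $cU'(c)=1+pU(c)$. They give
\[
k\,\UU(D)\le(k+b)\,\UU(C)+(1-b-k)\big(1+p\,\UU(C)\big)=(1+b\gamma m)\,\UU(C)-bm.
\]
Taking expectations yields $J(C)\ge u^*$. Hence $xR_b\ge zR$, that is, $R_b\ge\varphi(R)$. This holds for every $1<R<R_0$, even if $R_0=\infty$. Letting $R\uparrow R_0$ proves the bound.

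For sharpness, fix $R>1$, take $h=0$, and consider the single scenario
\[
\eta(s)=\frac{e^{-\gamma m(s\wedge n)}}{1+b\gamma m},\qquad f_s=e^{m(s\wedge n)},\qquad y=\eta(0).
\]
For $s<n$ we have $\eta-b\dot\eta=U'(e^{ms})$, so $\wU(\eta-b\dot\eta)=U(e^{ms})-e^{pms}$. The contributions of $[n,\infty)$ to the integrals below are $O\big(e^{-n}(1+n+e^{pmn})\big)$. Therefore, as $n\to\infty$,
\[
B\to yx+u^*-z=u^*,\qquad \frac1y\int e^{-s}\eta f\d s\to z,\qquad \UU(f)\to u^*.
\]
Apply Lemma \ref{real} with $z+\ep$ in place of $z$ and $w=u^*-\ep$, and let $\ep\to0$. We obtain Brownian markets with $\liminf R_0\ge R$ and $\limsup R_b\le\varphi(R)$.

The function $\varphi$ is continuous and strictly increasing. Indeed, $m(R)$ is strictly increasing, and
\[
\frac{{\rm d}\ln\varphi}{{\rm d}m}=\frac{\gamma k}{(1-pm)(1+b\gamma m)}>0.
\]
The lower bound on $R_b$ then forces $(R_0,R_b)\to(R,\varphi(R))$. \hfill$\Box$

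\subsection{Proof of Theorem \ref{T5}}

Run the rule \eqref{rule} in the clock $\hat s=\int_0^t{\rm d}u/a_\rho(u)$. In this clock $\UU(C)=\int e^{-\hat s}U(C)\d\hat s$. Hence \eqref{DD} and the pathwise utility inequalities in the proofs of Theorems \ref{T2} and \ref{T3}(i) hold without change. Only the cost of the plan is different.

In calendar time, $a_\rho G'=G+f-C\ge0$ and $G\le C$, so
\[
C+a_rG'\le C+\kappa(G+f-C)\le G+\kappa f.
\]
Multiplying by $e^{-rt}$ and integrating, we find
\[
\int_0^te^{-ru}C_u\d u+e^{-rt}a_r(t)G_t\le a_r(0)\al+\kappa\int_0^te^{-ru}f_u\d u.
\]
Thus if $\theta$ finances $D$ from wealth $z$ with terminal wealth $X_T$, then $\kappa k\theta$ finances $\RR(\al,kD)$ from wealth $\al+\kappa kz$ with terminal wealth at least $\kappa kX_T$. The two proofs use $k=1$ and $k=1-b+b/p\ge1$. This gives both inequalities, with or without $U_T$. As before, the second one implies $K^*(z)<\infty$ when $\underline p>0$.

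Conversely, keep $S$ and $\rho$ fixed and replace the interest rate $r$ by $\rho$. The discount factors in \eqref{X} change by a factor of at most $e^{|\rho-r|T}$ in either direction. Rescaling $\theta$ shows that a plan affordable with wealth $x$ at one rate is affordable with wealth $Mx$ at the other, where $M$ depends only on $\rho,r,T$.

Suppose that $V(Kz,0)\ge V^0(z)$ in every market with interest rate $r$. Then $V(MKz,0)\ge V^0(z/M)$ in every market with interest rate $\rho$. Theorem \ref{T3} gives $\underline p>0$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{ABPST} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer and J. Temme, A trajectorial interpretation of Doob's martingale inequalities, {\it Ann. Appl. Probab.} 23 (2013).
\bibitem{ABY} B. Angoshtari, E. Bayraktar and V. R. Young, Optimal dividend distribution under drawdown and ratcheting constraints on dividend rates, {\it SIAM J. Financial Math.} 10 (2019).
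\bibitem{AS} J.-P. Ansel and C. Stricker, Couverture des actifs contingents et prix maximum, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994).
\bibitem{Arun} T. Arun, The Merton problem with a drawdown constraint on consumption, arXiv:1210.5205.
\bibitem{CLYY} X. Chen, X. Li, F. Yi and X. Yu, Optimal consumption under a drawdown constraint over a finite horizon, arXiv:2207.07848.
\bibitem{CO} V. Cherny and J. Ob\l\'oj, Portfolio optimisation under non-linear drawdown constraints in a semimartingale financial model, {\it Finance Stoch.} 17 (2013).
\bibitem{Dyb} P. H. Dybvig, Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living, {\it Rev. Econ. Stud.} 62 (1995).
\bibitem{GGZL} C. Guan, X. Gu, W. Zhang and X. Li, Optimal consumption-investment for general utility with a drawdown constraint over a finite-time horizon, arXiv:2507.05115.
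\bibitem{HJO} G. Ha, J. Jeon and J. Oh, Consumption adjustment with mean-reverting risk premia: a singular stochastic control approach, arXiv:2610.14524.
\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, {\it Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{HP} H. He and N. D. Pearson, Consumption and portfolio policies with incomplete markets and short-sale constraints: the infinite dimensional case, {\it J. Econom. Theory} 54 (1991).
\bibitem{JKS} J. Jeon, H. K. Koo and Y. H. Shin, Portfolio selection with consumption ratcheting, {\it J. Econom. Dynam. Control} 92 (2018).
\bibitem{JO} J. Jeon and J. Oh, Finite horizon portfolio selection problem with a drawdown constraint on consumption, {\it J. Math. Anal. Appl.} 506 (2022).
\bibitem{JP} J. Jeon and K. Park, Portfolio selection with drawdown constraint on consumption: a generalization model, {\it Math. Methods Oper. Res.} 93 (2021).
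\bibitem{KLSX} I. Karatzas, J. P. Lehoczky, S. E. Shreve and G.-L. Xu, Martingale and duality methods for utility maximization in an incomplete market, {\it SIAM J. Control Optim.} 29 (1991).
\bibitem{KOP} C. Kardaras, J. Ob\l\'oj and E. Platen, The num\'eraire property and long-term growth optimality for drawdown-constrained investments, {\it Math. Finance} 27 (2017).
\bibitem{KS} D. Kramkov and W. Schachermayer, The asymptotic elasticity of utility functions and optimal investment in incomplete markets, {\it Ann. Appl. Probab.} 9 (1999).
\bibitem{Mer} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, {\it Rev. Econ. Stat.} 51 (1969).
\bibitem{Rie} F. Riedel, Optimal consumption choice with intolerance for declining standard of living, {\it J. Math. Econom.} 45 (2009).
\bibitem{SW} J. S. Scott and J. G. Watson, The floor-leverage rule for retirement, {\it Financial Analysts J.} 69(5) (2013).
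\bibitem{Tan} A. Tanana, Utility maximization with ratchet and drawdown constraints on consumption in incomplete semimartingale markets, arXiv:2108.00337.
\bibitem{WS} J. G. Watson and J. S. Scott, Ratchet consumption over finite and infinite planning horizons, {\it J. Math. Econom.} 54 (2014).
\end{thebibliography}

\end{document}
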